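# Stable Measures and the Gain from Adaption in the Approximation of Linear Operators

Claude

*Autonomous unpublished manuscript*

We study the approximation of a bounded linear operator on a separable Hilbert space from $n$ exact linear measurements. The error is the $p$th mean with respect to a symmetric $\alpha$-stable measure, $0<p<\alpha<2$. Adaptive nonlinear methods improve on linear ones by at most a factor of order $n^{1/\alpha-1/2}$, and this is sharp. For a class of measures containing those with independent coordinates and the stable Lévy motion, they raise the order of convergence by exactly $1/\alpha-1/2$ for *every* operator whose linear errors decay polynomially. For all symmetric stable measures, the minimal non-adaptive error is determined by a local dimension of the image measure, up to constant factors in the error and in $n$. We also find all possible triples of linear, non-adaptive, and adaptive orders when the first is positive and finite.

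## 1. INTRODUCTION

Let $A$ be a bounded linear operator on a real separable Hilbert space $\mathscr H$, and suppose that $Af$ has to be approximated from the *information*

$$Nf=(y_1,\dots,y_n),\qquad y_i=(f,g_i(y_1,\dots,y_{i-1})).$$

The $g_i$ are Borel functions with values in $\mathscr H$, and $N$ is *non-adaptive* if they are constant. An *algorithm* is a Borel map $\varphi:\mathbb R^n\to\mathscr H$. Its error with respect to a probability measure $\mu$ is

$$e(\varphi,N)=\Big(\int_{\mathscr H}\|Af-\varphi Nf\|^p\,d\mu(f)\Big)^{1/p}.$$

We write $r_n^{\rm ada}\le r_n^{\rm non}\le r_n^{\rm lin}$ for the infima of this error over all methods, over those with $N$ non-adaptive, and over those for which $\varphi$ is linear as well. The *order* of such a sequence is $R=\sup\{r\ge0: r_n=O(n^{-r})\}$.

For a centered Gaussian measure the three errors coincide [16]. Wasilkowski and Woźniakowski [17] proved that adaption does not reduce the mean squared error for orthogonally invariant measures. Munch [12] identified these, in infinite dimensions, with the Gaussian scale mixtures of finite second moment, and studied more general error criteria. His Corollaries 2.3 and 2.4 also show how fragile the hypothesis is: outside the Gaussian case it excludes independent coordinates, and it is in general destroyed when two independent inputs are added. One would like to know what replaces the Gaussian theory for a class that admits both operations.

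We answer this for the symmetric $\alpha$-stable measures, $0<\alpha<2$. By [9] these are the measures with characteristic functional

$$\hat\mu(g)=\exp\Big(-\int_\Omega|(u(s),g)|^\alpha\,d\sigma(s)\Big),\qquad u\in L_\alpha(\sigma;\mathscr H),\tag{1}$$

where $\sigma$ is a $\sigma$-finite measure on a standard Borel space $\Omega$. The class contains Gaussian scale mixtures of infinite variance, and it is closed under products, convolutions, and bounded linear maps. We call $\mu$ *full* if it has a representation (1) in which the functions $(u(\cdot),g)$, $g\in\mathscr H$, are dense in $L_\alpha(\sigma)$. This means that the input is driven by an independently scattered noise, all of whose linear functionals can be approximated by measurements. Stable measures with independent coordinates are full. So is the stable Lévy motion in $L_2[0,1]$, for which $u(s)=1_{[s,1]}$.

Fix $0<p<\alpha$ and put

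$$\beta=\frac1\alpha-\frac12 .$$

For every symmetric $\alpha$-stable $\mu$, every $A$, and every $n\ge1$ we prove that

$$r_n^{\rm lin}\le C\,n^{\beta}\,r_n^{\rm ada},\tag{2}$$

where $C$ depends only on $\alpha$ and $p$. For full measures the gain in order allowed by (2) is realized by every operator with polynomially decaying linear errors:

$$R^{\rm ada}=R^{\rm lin}+\beta\qquad\text{if $\mu$ is full and }R^{\rm lin}>0.\tag{3}$$

Non-adaptive information obeys a different law. Let $\nu=\mu\circ A^{-1}$, and let $B(z,\varepsilon)$ denote the closed ball. Call $z$ *$(n,\varepsilon)$-regular* if

$$\nu(B(z,t\varepsilon))\le t^n\,\nu(B(z,\varepsilon))\qquad\text{for all }t\ge2.$$

Let $\varepsilon_n(\nu)$ be the infimum of the $\varepsilon>0$ for which the $(n,\varepsilon)$-regular points have $\nu$-measure at least $9/10$. For every symmetric $\alpha$-stable $\mu$ we show that

$$r_{2n}^{\rm non}\le C\,\varepsilon_n(\nu),\qquad \varepsilon_{Cn}(\nu)\le C\,r_n^{\rm non}.\tag{4}$$

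Together these results imply that, for $0<R^{\rm lin}<\infty$, the possible orders are exactly those with

$$R^{\rm lin}\le R^{\rm non}\le R^{\rm ada}\le R^{\rm lin}+\beta.\tag{5}$$

In particular, adaption alone can gain the whole order $\beta$.

It is well known that heavy tails favour nonlinear approximation. See Gribonval, Cevher, and Davies [5] for compressed sensing with independent coordinates, and Fageot, Unser, and Ward [4] for $n$-term approximation of Lévy processes. Those results concern sparsity in a given basis, whereas (2)–(4) involve no basis and apply to general operators. The closest predecessor of (4) that we know is due to Jalal, Karmalkar, Dimakis, and Price [7], who bound the number of measurements for an arbitrary measure in terms of a global covering number. Their lower bound is for noisy measurements and loses a logarithm of the signal-to-noise ratio. With exact information no such bound holds for all measures, since a finitely supported input is identified by one functional.

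The upper bound in (3) uses the adaptive sparse recovery theorem of Indyk, Price, and Woodruff [6]. Kunsch, Novak, and Wnuk [11] used that line of work to separate adaptive from non-adaptive randomized methods in the worst case. Bounds for the largest gain in the worst case are given by Krieg, Novak, and Ullrich [10].

Section 2 develops the required properties of stable measures. In Section 3 we treat linear, non-adaptive, and adaptive methods in turn, and finish with the examples that establish (5).

## 2. STABLE MEASURES

Throughout, $\mu$ is given by (1), $X$ has distribution $\mu$, and $Z=AX$ has distribution $\nu$. We put $\|w\|_\alpha=(\int\|w\|^\alpha d\sigma)^{1/\alpha}$. Projections are orthogonal, and $(f\otimes g)h=(h,f)g$. The positive constants $c,C$ depend only on $\alpha$ and $p$ unless otherwise stated. Constants implicit in $O$ and $\asymp$ may depend on the problem.

A *standard* stable variable $\zeta$ has characteristic function $e^{-|t|^\alpha}$ and satisfies $\mathbb P(|\zeta|>t)\le Ct^{-\alpha}$. Let $T>0$ be the stable variable with $\mathbb Ee^{-tT/2}=\exp(-t^{\alpha/2})$. Its moments of order less than $\alpha/2$ are finite.

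As in [12], $\mu_K$ is the centered Gaussian measure with covariance $K$. A Gaussian vector $W$ with covariance $K$ and arbitrary mean satisfies

$$\mathbb E\|W\|^q\ge c_q(\operatorname{tr}K)^{q/2},\qquad 0<q\le2.\tag{6}$$

For mean zero this follows from $\mathbb E\|W\|^4\le3(\operatorname{tr}K)^2$ and Hölder's inequality. The general case follows by subtracting an independent copy. Our starting point is the classical conditionally Gaussian representation; cf. [14, Chap. 3].

**PROPOSITION 2.1.** *There is a random positive nuclear operator $\Sigma$ with the following properties.*

(a) *$\mu=\mathbb E\,\mu_\Sigma$.*

(b) *The sum of $m$ independent copies of $\Sigma$ is distributed as $m^{2/\alpha}\Sigma$.*

(c) *For every bounded operator $V$, the variable $\operatorname{tr}V\Sigma V^*$ is distributed as $\|Vu\|_\alpha^2\,T$.*

(d) *For $0<q<\alpha$, the quantities $(\mathbb E\|VX\|^q)^{1/q}$ and $\|Vu\|_\alpha$ agree up to factors depending only on $\alpha$ and $q$.*

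*Proof.* Let $(t_j,s_j)$ be a Poisson process on $(0,\infty)\times\Omega$ with intensity $c_\alpha t^{-1-\alpha/2}dt\,d\sigma(s)$. With the proper choice of $c_\alpha$,

$$\mathbb E\exp\Big(-\frac12\sum_jt_jh(s_j)\Big)=\exp\Big(-\int h^{\alpha/2}d\sigma\Big),\qquad h\ge0.$$

Put $\Sigma=\sum_jt_j\,u(s_j)\otimes u(s_j)$. Taking for $h$ the multiples of $\|Vu\|^2$ proves (c), and for $V=I$ shows that $\Sigma$ is nuclear. Taking $h=(u,g)^2$ proves (a). Superposition and scaling of Poisson processes give (b). Finally, (d) follows from (a), (c), (6), and Jensen's inequality. ∎

If $X_1,\dots,X_m$ are independent copies of $X$, then $m^{-1/\alpha}\sum X_i$ is distributed as $X$. The next two lemmas exploit this. The first is a familiar consequence of orthogonality; cf. [3].

**LEMMA 2.2.** *For a Borel set $\mathscr F\subset\mathscr H$ put*

$$\psi_m(x)=\mathbb P\big(m^{-1/\alpha}(x+X_2+\dots+X_m)\in\mathscr F\big).$$

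*Then $\mathbb E\psi_m(X)=\mu(\mathscr F)$ and $\operatorname{Var}\psi_m(X)\le1/(4m)$.*

*Proof.* The indicator of $\{m^{-1/\alpha}\sum X_i\in\mathscr F\}$ has mean $\mu(\mathscr F)$ and variance at most $1/4$. Its projections onto the mutually orthogonal spaces of centered functions of $X_i$ are $\psi_m(X_i)-\mu(\mathscr F)$. Apply Bessel's inequality. ∎

The second lemma says that the logarithm of a stable density, evaluated at a random point, has fluctuations at most of the order of the dimension. For log-concave densities, concentration of this quantity was proved by other means in [1].

**LEMMA 2.3.** *Let $\rho$ be a symmetric $\alpha$-stable density on $\mathbb R^k$, $k\le n$. Let $m\ge4$ be an integer and $M=m^{2+n/\alpha}$. If $Y'$ and $Y''$ both have density $\rho$, then, whatever their joint distribution,*

$$\mathbb P\big(\rho(Y')>M^2\rho(Y'')\big)\le4/m.$$

*Proof.* Write $Y=m^{-1/\alpha}\sum_{i\le m}Y_i$, with the $Y_i$ independent of density $\rho$. Integration over $Y_i$ with the other summands fixed gives $\mathbb E[\rho(Y)/\rho(Y_i)]\le m^{k/\alpha}$. By Markov's inequality and a union bound,

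$$\rho(Y)\le M\min_i\rho(Y_i)$$

outside an event of probability $1/m$. Let $a>0$ be a median of $\rho(Y)$. It follows that

$$\mathbb P(\rho(Y)>Ma)\le 1/m+2^{-m}\le2/m,$$

and also that

$$\tfrac12\le\mathbb P(\rho(Y)\ge a)\le1/m+\mathbb P(\rho(Y)\ge a/M)^m.$$

Hence $\mathbb P(\rho(Y)<a/M)\le1-4^{-1/m}\le2/m$. Apply the first estimate to $Y'$ and the second to $Y''$. ∎

For a positive nuclear operator $S$, let $\tau_n(S)$ be the sum of its eigenvalues after the $n$ largest have been removed. The principal eigenspaces of $A\Sigma A^*$ are random. The following theorem replaces them by one fixed subspace at a cost of $n^\beta$. Its proof borrows ridge leverage scores from randomized linear algebra [2] and the small ball method from [8].

**THEOREM 2.4.** *Let $S=A\Sigma A^*$, $n\ge1$, and $\varepsilon>0$. If $\mathbb P(\tau_n(S)\le\varepsilon^2)\ge3/4$, then there is a projection $P$ of rank at most $n$ such that*

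$$\|(I-P)Au\|_\alpha\le Cn^\beta\varepsilon.$$

*Proof.* Put $v=Au$. We first find such a projection of rank at most $2n$.

Let $m=16n$ and $\lambda=\varepsilon^2/n$. By Proposition 2.1(b) we may write $S=S_1+\dots+S_m$, where the $S_i$ are independent and distributed as $m^{-2/\alpha}S$. Put $l_i=\operatorname{tr}S_i(S+\lambda)^{-1}$. On the event $\mathscr E=\{\tau_n(S)\le\varepsilon^2\}$,

$$\sum_il_i=\operatorname{tr}S(S+\lambda)^{-1}\le n+\tau_n(S)/\lambda\le2n.$$

By symmetry $\mathbb E[l_1;\mathscr E]\le1/8$. Thus $\mathscr E\cap\{l_1\le1/2\}$ has probability at least $1/2$.

Put $S'=S-S_1$, and let $Q'$ be the spectral projection of $S'$ for $(\lambda,\infty)$. On the event just described, $Q'$ has rank at most $2n$, because $S'\le S$. Moreover $S_1\le\frac12(S+\lambda)$, so that $S'+\lambda\ge\frac12(S+\lambda)$ and

$$\operatorname{tr}S_1(I-Q')\le2\lambda\operatorname{tr}S_1(S'+\lambda)^{-1}\le4\lambda l_1\le2\lambda.$$

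Since $Q'$ is independent of $S_1$, there is a fixed projection $Q$ of rank at most $2n$ with $\mathbb P(\operatorname{tr}S_1(I-Q)\le2\lambda)\ge1/2$. This trace is distributed as $m^{-2/\alpha}\|(I-Q)v\|_\alpha^2T$. Therefore

$$\|(I-Q)v\|_\alpha\le Cm^{1/\alpha}\lambda^{1/2}\le Cn^\beta\varepsilon.\tag{7}$$

It remains to reduce the rank. For $\theta\in Q\mathscr H$ put $\gamma(\theta)=\|(v,\theta)\|_\alpha$. We claim that, with probability at least $4/5$,

$$\gamma(\theta)^2\le Cn^{2\beta}(S\theta,\theta)\qquad\text{for all }\theta\in Q\mathscr H.\tag{8}$$

Take independent pairs $(S^{(i)},Z_i)$, $i\le k$, with $S^{(i)}$ distributed as $S$ and $Z_i$ conditionally distributed as $\mu_{S^{(i)}}$. Let $c_0$ be the median of $|\zeta|$. For $\gamma(\theta)>0$, the sets $\{z:|(z,\theta)|\ge c_0\gamma(\theta)\}$ have $\nu$-measure $1/2$. Each is a union of two half-spaces in the variable $Qz$, so their Vapnik–Chervonenkis dimension is at most $Cn$. The expected largest deviation of their empirical frequencies from $1/2$ is therefore at most $C\sqrt{n/k}$ [15, Sect. 8.3]. If $k$ is a sufficiently large constant multiple of $n$, then with probability at least $9/10$,

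$$\sum_{i\le k}(Z_i,\theta)^2\ge\tfrac14kc_0^2\gamma(\theta)^2\qquad\text{for all }\theta\in Q\mathscr H.\tag{9}$$

If some $\theta\in Q\mathscr H$ satisfies $\sum_i(S^{(i)}\theta,\theta)<\frac18kc_0^2\gamma(\theta)^2$, then (9) fails with conditional probability at least $1/2$, by Markov's inequality. Such a $\theta$ thus exists with probability at most $1/5$. As $\sum S^{(i)}$ is distributed as $k^{2/\alpha}S$, this proves (8).

Fix a value of $S$ satisfying both (8) and $\tau_n(S)\le\varepsilon^2$. Since $\tau_n(QSQ)\le\tau_n(S)$, there is a projection $P\le Q$ of rank at most $n$ with $\operatorname{tr}S(Q-P)\le\varepsilon^2$. Let $\theta$ be a standard Gaussian vector in the range of $Q-P$. Then

$$\|(Q-P)v\|_\alpha^\alpha=C\,\mathbb E\gamma(\theta)^\alpha\le Cn^{\alpha\beta}\big(\mathbb E(S\theta,\theta)\big)^{\alpha/2}\le C(n^\beta\varepsilon)^\alpha.$$

Combine this with (7). ∎

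## 3. APPROXIMATION OF LINEAR OPERATORS

The linear errors can be read off from the function $u$.

**PROPOSITION 3.1.** *Up to factors depending only on $\alpha$ and $p$, the error $r_n^{\rm lin}$ equals $\inf_P\|(I-P)Au\|_\alpha$, the infimum being over the projections of rank at most $n$.*

*Proof.* If $\varphi N$ is linear and $P$ projects onto its range, then $\|Af-\varphi Nf\|\ge\|(I-P)Af\|$. Conversely, $PA$ is a linear method using at most $n$ functionals. Apply Proposition 2.1(d). ∎

We next consider non-adaptive information with arbitrary algorithms. Here a bound in probability can be converted into a bound in the mean without further measurements.

**LEMMA 3.2.** *Let $N$ be non-adaptive and suppose that $\mathbb P(\|Z-\varphi NX\|>\varepsilon)\le1/4$. Then $e(\varphi',N)\le C\varepsilon$ for some algorithm $\varphi'$.*

*Proof.* Apply Lemma 2.2 to the set $\mathscr F=\{f:\|Af-\varphi Nf\|>\varepsilon\}$. Chebyshev's inequality gives $\mathbb P(\psi_m(X)\ge1/2)\le4/m$.

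Suppose that $Nx=N\tilde x$ and that $\psi_m(x),\psi_m(\tilde x)<1/2$. Then there is an $x'$ for which neither $m^{-1/\alpha}(x+x')$ nor $m^{-1/\alpha}(\tilde x+x')$ lies in $\mathscr F$. These two points give the same information, so $\|Ax-A\tilde x\|\le2m^{1/\alpha}\varepsilon$.

Let $\tilde X$ be a conditionally independent copy of $X$ given $NX$. We have shown that

$$\mathbb P\big(\|AX-A\tilde X\|>2m^{1/\alpha}\varepsilon\big)\le8/m,\qquad m\ge2.$$

As $p<\alpha$, it follows that $\mathbb E\|AX-A\tilde X\|^p\le C\varepsilon^p$. Realize $\tilde X$ as a Borel function of $NX$ and an independent uniform variable, and fix a suitable value of the latter. ∎

For the lower bound we need the quantile

$$b(\varepsilon)=\inf\{t:\mathbb P(\nu(B(Z,\varepsilon))\le t)\ge1/20\}.$$

It is positive and nondecreasing in $\varepsilon$. The variable $\nu(B(Z,\varepsilon))$ is at most $b(\varepsilon)$ with probability at least $1/20$, and at least $b(\varepsilon)$ with probability at least $19/20$. Put $\kappa=6\cdot2^{1/\alpha}$.

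In the next proof a part of the input acts as noise, as in the sparse recovery bounds of [13]. Stability allows us to take for this part a small copy of the input itself.

**PROPOSITION 3.3.** *Let $N$ be non-adaptive with $n\ge1$ functionals, and suppose that $\mathbb P(\|Z-\varphi NX\|>\varepsilon)\le1/100$, where $\varepsilon>0$. For an integer $m\ge4$ put $M=m^{2+n/\alpha}$ and*

$$F_m=\{z:\nu(B(z,m^{1/\alpha}\varepsilon))>M^4\,b(\kappa\varepsilon)\}.$$

*Then $\nu(F_m)\le400/m$.*

*Proof.* Discard functionals that are almost surely linear combinations of the others. Then $NX$ has an integrable characteristic function, and hence a density $\rho$, on some $\mathbb R^k$ with $k\le n$. (For $k=0$ take $\rho=1$.) Write

$$X=aX'+\delta X'',\qquad\delta=m^{-1/\alpha},\quad a=(1-1/m)^{1/\alpha},$$

with $X',X''$ independent of distribution $\mu$. Put $b=b(\kappa\varepsilon)$ and $E=\{z:\nu(B(z,\kappa\varepsilon))\le b\}$. We estimate from both sides the probability of

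$$\mathscr E=\{AX'\in E,\ AX''\in F_m,\ \|AX-\varphi NX\|\le\varepsilon\}.$$

By Lemma 2.2 and the Cauchy–Schwarz inequality, the probability that $AX''\in F_m$ and the error exceeds $\varepsilon$ is at most $\nu(F_m)/100+(\nu(F_m)/(4m))^{1/2}$. Since $\nu(E)\ge1/20$,

$$\mathbb P(\mathscr E)\ge\frac{\nu(F_m)}{25}-\Big(\frac{\nu(F_m)}{4m}\Big)^{1/2}.\tag{10}$$

Choose a maximal family of points $z_j\in F_m$ with mutual distances greater than $2\varepsilon/\delta$. The balls $B(z_j,\varepsilon/\delta)$ are disjoint, so there are at most $(M^4b)^{-1}$ points. On $\mathscr E$ the pair $(X',NX)$ belongs to

$$\mathscr G=\{(x,y):Ax\in E,\ \|aAx+\delta z_j-\varphi(y)\|\le3\varepsilon\text{ for some }j\}.$$

For fixed $y$ and $j$, the admissible values of $Ax$ form a subset of $E$ of diameter at most $6\varepsilon/a\le\kappa\varepsilon$. Such a set has $\nu$-measure at most $b$. Hence $\mathscr G$ has measure at most $M^{-4}$ under the product $d\mu(x)\,\rho(y)dy$.

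Given $X'=x$, the density of $NX$ is $\delta^{-k}\rho((y-aNx)/\delta)$. The likelihood ratio of $(X',NX)$ with respect to the product measure is therefore

$$\delta^{-k}\rho(NX'')/\rho(NX).$$

By Lemma 2.3 it exceeds $M^3$ with probability at most $4/m$. Consequently

$$\mathbb P(\mathscr E)\le4/m+M^3M^{-4}\le5/m.$$

Together with (10), this shows that $t=m\nu(F_m)$ satisfies $t/25\le5+\sqrt t/2$. Thus $t\le400$. ∎

**THEOREM 3.4.** *There is an integer $C=C(\alpha,p)$ such that, for every symmetric $\alpha$-stable $\mu$, every bounded $A$, and every $n\ge1$,*

$$r_{2n}^{\rm non}\le C\,\varepsilon_n(\nu),\qquad\varepsilon_{Cn}(\nu)\le C\,r_n^{\rm non}.$$

*Proof.* Let $\varepsilon>100^{1/p}r_n^{\rm non}$. By Markov's inequality Proposition 3.3 applies. Use it for $m=2^j$, $j\ge14$, and note that $\sum_{j\ge14}400\cdot2^{-j}<1/20$. With probability at least $9/10$ we obtain

$$\nu(B(Z,2^{j/\alpha}\varepsilon))\le2^{4j(2+n/\alpha)}\,\nu(B(Z,\kappa\varepsilon))\qquad\text{for all }j\ge14.$$

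For each $t\ge2$ there is a $j$ with $14\le j\le C\log t$ and $2^{j/\alpha}\ge t\kappa$. On this event $Z$ is therefore $(Cn,\kappa\varepsilon)$-regular. This proves the second inequality.

The first is obtained by localizing the usual argument for random measurements; cf. [7]. Suppose that the $(n,\varepsilon)$-regular points have measure at least $9/10$. Let $\Gamma:\mathscr H\to\mathbb R^{2n}$ apply a matrix of independent standard normal entries to the first $D$ coordinates in an orthonormal basis (all coordinates, if there are fewer). Let $Z_1,Z_2,\dots$ have distribution $\nu$, with $X,\Gamma,Z_1,Z_2,\dots$ independent. Measure $\Gamma Z$, and return the first $Z_i$ for which

$$|\Gamma Z_i-\Gamma Z|\le10\varepsilon\sqrt{2n},$$

or zero if there is none. Given $Z=z$ and $\Gamma$, the output has the distribution $\nu$ conditioned on

$$W=\{y:|\Gamma(y-z)|\le10\varepsilon\sqrt{2n}\},$$

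provided $\nu(W)>0$.

Let $z$ be regular and put $B=B(z,\varepsilon)$. Each $y\in B$ lies outside $W$ with probability at most $1/100$. Hence $\nu(W)\ge\nu(B)/2$ outside an event of probability $1/50$. On the other hand, a chi-square variable satisfies $\mathbb P(\chi_k^2\le t^2k)\le(2t)^k$. Decomposing into dyadic shells about $z$ and using dominated convergence, we find

$$\limsup_{D\to\infty}\frac{\mathbb E\,\nu\big(W\setminus B(z,2^{18}\varepsilon)\big)}{\nu(B)}\le\sum_{j\ge18}2^{(j+1)n}(20\cdot2^{-j})^{2n}\le\frac1{100}.$$

By Fatou's lemma, the upper limit of the probability of an error greater than $2^{18}\varepsilon$ is at most $1/10+1/50+2/100<1/4$. Fix a large $D$ and then suitable values of $\Gamma$ and the $Z_i$. Lemma 3.2 gives $r_{2n}^{\rm non}\le C\varepsilon$. ∎

Thus, up to constants in the error and in $n$, the non-adaptive problem depends only on the distribution of $AX$. Polynomial rates can be expressed by a more familiar quantity. Let $H(\varepsilon)$ be the logarithm of the least number of balls of radius $\varepsilon$ whose union has $\nu$-measure at least $19/20$.

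**COROLLARY 3.5.** *For $r>0$, one has $r_n^{\rm non}=O(n^{-r})$ if and only if $H(\varepsilon)=O(\varepsilon^{-1/r})$ as $\varepsilon\to0$.*

*Proof.* From an optimal covering discard the balls of measure less than $e^{-H(\varepsilon)}/20$. The remaining balls cover measure at least $9/10$, and their points are $(n,2\varepsilon)$-regular as soon as $2^n\ge20e^{H(\varepsilon)}$. Theorem 3.4 now proves sufficiency.

Conversely, assume $r_n^{\rm non}=O(n^{-r})$. Apply Proposition 3.3 with $m=2^{14}$ and $n=O(\varepsilon^{-1/r})$. Some $z\notin F_m$ satisfies $\nu(B(z,2\kappa\varepsilon))\ge b(2\kappa\varepsilon)$. Since $m^{1/\alpha}\ge2\kappa$, we get

$$-\log b(\kappa\varepsilon)\le-\log b(2\kappa\varepsilon)+O(\varepsilon^{-1/r}).$$

Summation over dyadic scales gives $-\log b(\varepsilon)=O(\varepsilon^{-1/r})$. The set $\{z:\nu(B(z,\varepsilon))\ge b(\varepsilon)\}$ has measure at least $19/20$. A maximal separated family covers it by at most $1/b(\varepsilon)$ balls of radius $2\varepsilon$. ∎

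We now allow adaption. The Gaussian theory enters through the following lemma.

**LEMMA 3.6.** *If $\mu=\mathbb E\mu_K$ for some random positive nuclear operator $K$, then*

$$(r_n^{\rm ada})^p\ge c\,\mathbb E\,\tau_n(AKA^*)^{p/2}.$$

*Proof.* Fix $K$. Conditioning a Gaussian measure on one linear functional gives a Gaussian measure whose covariance is reduced by an operator of rank at most one. By induction, the distribution of $AX$ given $K$ and $NX$ is Gaussian with covariance $AKA^*-V$, where $V\ge0$ has rank at most $n$; cf. [16, Theorem 3.1]. Compression to the kernel of $V$ shows that this covariance has trace at least $\tau_n(AKA^*)$. Apply (6) and integrate. ∎

**THEOREM 3.7.** *For every symmetric $\alpha$-stable $\mu$, every bounded $A$, and every $n\ge1$,*

$$r_n^{\rm lin}\le Cn^\beta r_n^{\rm ada}.$$

*Proof.* By Lemma 3.6 with $K=\Sigma$ and Markov's inequality, the hypothesis of Theorem 2.4 holds for every $\varepsilon>Cr_n^{\rm ada}$. Apply that theorem and Proposition 3.1. ∎

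For the converse, let $\Delta_k(x)$ be the Euclidean distance from $x\in\mathbb R^d$ to the vectors with at most $k$ non-zero coordinates. Thus $\Delta_0(x)=|x|$. We use the theorem of Indyk, Price, and Woodruff [6] in the following form.

*For all $k,d\ge1$ there is a randomized adaptive procedure which evaluates at most $Ck\log\log(d+16)$ linear functionals and, for each $x\in\mathbb R^d$, returns with probability at least $1/2$ a vector $x^*$ with $|x-x^*|\le2\Delta_k(x)$. The constant is absolute.*

If $J$ indexes the $k$ coordinates of $x^*$ of largest modulus, then on a successful run the restriction of $x$ to the complement of $J$ satisfies

$$|x_{J^c}|\le|x-x^*|+\Delta_k(x^*)\le5\Delta_k(x).\tag{11}$$

The vectors $e_j$ in the next lemma need not be orthogonal or even linearly independent. This is what allows a general operator to be treated.

**LEMMA 3.8.** *Let $\xi_j=s_j\zeta_j$, $j\le d$, where the $\zeta_j$ are independent and standard, $s_j>0$, and $\sum s_j^\alpha=1$. Let $e_1,\dots,e_d$ be unit vectors in $\mathscr H$. For each $n\ge1$ there is a deterministic adaptive procedure, using at most $Cn\log\log(d+16)$ functionals of $\xi$, which selects a set $J=J(\xi)$, reads the coordinates in $J$, and satisfies*

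$$\mathbb E\Big\|\sum_{j\notin J}\xi_je_j\Big\|^p\le Cn^{-\beta p}.$$

*Proof.* The $k$th largest of the $|\xi_j|$ exceeds $t$ with probability at most $(Ct^{-\alpha})^k/k!$. For $k\ge4/\alpha$ its second moment is therefore at most $Ck^{-2/\alpha}$. Summing, and using Proposition 2.1(d) for the smaller $k$, we obtain

$$\mathbb E\Delta_k(\xi)^p\le C(k+1)^{-\beta p},\qquad k\ge0.\tag{12}$$

Choose $L$ with $n\le2^L<2n$, and let $\ell$ be the least integer greater than $\beta p$. For $i=0,\dots,L$, run the procedure of [6] independently $\ell(L-i+1)$ times with $k=2^i$. Let $J$ be the union of all the resulting index sets, and read these coordinates. Since $\sum_i(L-i+1)2^i\le Cn$, the number of functionals is as stated.

All runs at level $i$ fail with probability at most $2^{-\ell(L-i+1)}$. Considering the highest level with a successful run, we get from (11), for every fixed $x$,

$$\mathbb E|x_{J^c}|^p\le5^p\Big(\Delta_{2^L}(x)^p+\sum_{i=0}^L2^{-\ell(L-i+1)}\Delta_{\lfloor2^{i-1}\rfloor}(x)^p\Big).\tag{13}$$

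Now take independent random signs $\eta_j$ and apply this construction to $\xi'=(\eta_j\xi_j)$. The vector $\xi'$ is distributed as $\xi$, and the signs are independent of $(\xi',J)$. Averaging first over the signs, and then using (12) and (13), gives

$$\mathbb E\Big\|\sum_{j\notin J}\eta_j\xi_j'e_j\Big\|^p\le\mathbb E|\xi'_{J^c}|^p\le Cn^{-\beta p}.$$

Since $\eta_j\xi'_j=\xi_j$, it remains only to fix suitable values of the signs and of the internal random choices. ∎

**THEOREM 3.9.** *Let $\mu$ be a full symmetric $\alpha$-stable measure and $A$ any bounded operator. For integers $D\ge n\ge2$ and $k\ge Cn\log D$,*

$$r_k^{\rm ada}\le C\big(n^{-\beta}r_n^{\rm lin}+r_D^{\rm lin}\big).\tag{14}$$

*In particular, if $r_n^{\rm lin}=O(n^{-r})$ with $r>0$, then*

$$r_n^{\rm ada}=O\big((n/\log n)^{-r-\beta}\big).$$

*Whenever $R^{\rm lin}>0$, one has $R^{\rm ada}=R^{\rm lin}+\beta$.*

*Proof.* Use a representation (1) as in the definition of fullness, and put $v=Au$. Let $P$ and $Q$ be projections of rank at most $n$ and $D$. Enlarge the range of $Q$ by that of $P$. This does not increase $\|(I-Q)v\|_\alpha$, and $Q-P$ becomes a projection of rank at most $D$. Put $w=(Q-P)v$, so that $\|w\|_\alpha\le\|(I-P)v\|_\alpha$. If $w=0$, the linear method $PA$ has error at most $C\|(I-Q)v\|_\alpha$, so assume $w\ne0$.

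Take an $n^{-\beta}$-net $e_1,\dots,e_d$ in the unit sphere of the range of $Q-P$, with $d\le(3n^\beta)^D$. Partition $\{w\neq0\}$ into measurable sets $\Omega_j$ on which $w/\|w\|$ is within $n^{-\beta}$ of $e_j$. Put $a_j(s)=\|w(s)\|1_{\Omega_j}(s)$, and omit the indices for which $a_j=0$ almost everywhere. Then

$$\Big\|w-\sum_ja_je_j\Big\|_\alpha\le n^{-\beta}\|w\|_\alpha,\qquad\sum_j\|a_j\|_\alpha^\alpha=\|w\|_\alpha^\alpha.\tag{15}$$

Let $\xi$ have the independent coordinates $\|a_j\|_\alpha\zeta_j$. After scaling, Lemma 3.8 supplies a selection rule $J$ such that

$$\mathbb EG(\xi)\le C(n^{-\beta}\|w\|_\alpha)^p,\qquad G(x)=\Big\|\sum_{j\notin J(x)}x_je_j\Big\|^p.\tag{16}$$

Since $\mu$ is full, we can let $g_j\in\mathscr H$ run through sequences for which $(u,g_j)\to a_j$ in $L_\alpha(\sigma)$. Put $\tilde\xi_j=(X,g_j)$. The $a_j$ have disjoint supports, so the characteristic functions of $\tilde\xi$ converge to that of $\xi$. They are eventually dominated by $\exp(-c'\sum|t_j|^\alpha)$ for some $c'>0$. Fourier inversion and Scheffé's lemma show that the distributions converge in total variation. Also $G(x)\le(\sum|x_j|)^p$, and the moments of $\tilde\xi$ of any fixed order in $(p,\alpha)$ stay bounded. Hence $\mathbb EG(\tilde\xi)\to\mathbb EG(\xi)$.

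The method is to measure $PAX$, run the selection procedure on $\tilde\xi$, and return

$$PAX+\sum_{j\in J(\tilde\xi)}\tilde\xi_je_j.$$

It uses at most $n+Cn\log\log(d+16)\le Cn\log D$ continuous linear functionals of $X$. Its error vector is

$$(I-Q)AX+\Big((Q-P)A-\sum_jg_j\otimes e_j\Big)X+\sum_{j\notin J(\tilde\xi)}\tilde\xi_je_j.$$

Estimate the first two terms by Proposition 2.1(d), and pass to the limit using (15) and (16). This gives

$$r_k^{\rm ada}\le C\big(\|(I-Q)v\|_\alpha+n^{-\beta}\|(I-P)v\|_\alpha\big).$$

Taking infima proves (14). The stated rate follows with $D=\lceil n^{(r+\beta)/r}\rceil$. It gives $R^{\rm ada}\ge R^{\rm lin}+\beta$ when $R^{\rm lin}>0$, and Theorem 3.7 gives the opposite inequality. ∎

Three examples show that no further relation holds between the orders.

**PROPOSITION 3.10.** *For each $r>0$ there are symmetric $\alpha$-stable measures for which the errors of approximating $A=I$ behave as follows.*

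(a) *$r_n^{\rm lin}\asymp r_n^{\rm non}\asymp r_n^{\rm ada}\asymp n^{-r}$.*

(b) *$r_n^{\rm lin}\asymp r_n^{\rm non}\asymp n^{-r}$ and $r_n^{\rm ada}=O((n/\log n)^{-r-\beta})$.*

(c) *$r_n^{\rm lin}\asymp n^{-r}$ and $r_n^{\rm non}\asymp r_n^{\rm ada}\asymp n^{-r-\beta}$.*

*The measures in* (b) *and* (c) *are full.*

*Proof.* Constants may here depend on $r$.

(a) Let $K$ be the diagonal operator on $\ell_2$ with entries $j^{-2r-1}$. Choose $u_0:[0,1]\to\ell_2$ with distribution $\mu_K$ under Lebesgue measure. The corresponding stable measure $\mu_0$ has characteristic functional $\exp(-c(Kg,g)^{\alpha/2})$, so it is the Gaussian scale mixture $\mathbb E\mu_{c'TK}$. Lemma 3.6 gives $r_n^{\rm ada}\ge c\,\tau_n(K)^{1/2}\ge cn^{-r}$. Projection onto the first $n$ coordinates attains this order.

(b) Let $V$ be a positive injective operator on $L_2[0,1]$ with an orthonormal eigenbasis and eigenvalues $2^{-j}$. On $\ell_2\oplus L_2[0,1]$ take

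$$u(s)=(u_0(s),V1_{[s,1]}),\qquad0\le s\le1.$$

The functions $s\mapsto\int_s^1Vg$ are dense in $L_\alpha[0,1]$, so the measure is full. Coordinate projections in both summands give $r_n^{\rm lin}=O(n^{-r})$, and Theorem 3.9 gives the adaptive bound.

Let $\Pi$ project onto the first summand. Then $\Pi X$ has distribution $\mu_0$. Displaying the measure and the operator in the notation, we obtain from both halves of Theorem 3.4 and from (a)

$$r_n^{\rm non}(\mu,I)\ge r_n^{\rm non}(\mu,\Pi)\ge c\,\varepsilon_{Cn}(\mu_0)\ge c\,r_{2Cn}^{\rm non}(\mu_0,I)\ge cn^{-r}.$$

(c) Let $X=(j^{-s}\zeta_j)_{j\ge1}\in\ell_2$, where $s=r+1/\alpha$ and the $\zeta_j$ are independent and standard. Coordinate projections give $r_n^{\rm lin}\le Cn^{-r}$. If $P$ has rank at most $n$ and $(e_j)$ is the unit vector basis, then

$$\sum_jj^{-s\alpha}\|(I-P)e_j\|^\alpha\ge(2n)^{-s\alpha}\sum_{j\le2n}\|(I-P)e_j\|^2\ge n(2n)^{-s\alpha}.$$

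By Proposition 3.1, $r_n^{\rm lin}\asymp n^{-r}$.

Let $X^\circ$ be obtained by rounding every coordinate to the nearest multiple of $k^{-s}$, and put $x_j=(k/j)^s$. The tail bound for $\zeta$ gives

$$\mathbb E\|X-X^\circ\|^2\le Ck^{-2s}\sum_j\min(1,x_j^\alpha)\le Ck^{-2(r+\beta)}.$$

The Shannon entropy of an integer-valued variable $U$ is at most the entropy of $1_{\{U\ne0\}}$ plus $C\,\mathbb E\log(1+|U|)$. To see this, compare the non-zero values with the weights proportional to $i^{-2}$. For fixed $q\in(1/s,\alpha)$, the nearest integer to $x\zeta$ therefore has entropy at most $C\log(1+x^q)$. Hence the entropy of $X^\circ$ is at most

$$C\sum_j\log(1+x_j^q)\le Ck.$$

By Markov's inequality, the following hold together with probability at least $19/20$: the value of $X^\circ$ is one of the at most $e^{Ck}$ atoms of mass at least $e^{-Ck}$, and $\|X-X^\circ\|\le Ck^{-r-\beta}$. Thus $H(Ck^{-r-\beta})\le Ck$. Corollary 3.5 gives $r_n^{\rm non}=O(n^{-r-\beta})$, and Theorem 3.7 gives the matching lower bound for $r_n^{\rm ada}$. ∎

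**THEOREM 3.11.** *Let $0<R_1<\infty$. There are a symmetric $\alpha$-stable measure and a bounded operator with $(R^{\rm lin},R^{\rm non},R^{\rm ada})=(R_1,R_2,R_3)$ if and only if*

$$R_1\le R_2\le R_3\le R_1+\beta.$$

*The measure can be chosen full if and only if, in addition, $R_3=R_1+\beta$. In both cases the operator can be taken to be the identity.*

*Proof.* Necessity follows from Theorems 3.7 and 3.9.

For a finite product of measures with $A=I$, each of the three orders is the minimum of the corresponding orders of the factors. Indeed, the measurements can be divided equally among the factors. Conversely, a method for the product gives one for a single factor, with no larger error, on projecting the output and fixing suitable values of the other inputs. For linear methods the converse follows by projecting the range, as in Proposition 3.1.

Take the product of the measures (c), (b), and (a) of Proposition 3.10 with $r=R_1$, $R_2$, and $R_3$, respectively. Their triples are

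$$(R_1,R_1+\beta,R_1+\beta),\qquad(R_2,R_2,R_2+\beta),\qquad(R_3,R_3,R_3),$$

and the coordinatewise minimum is $(R_1,R_2,R_3)$. If $R_3=R_1+\beta$, the last factor can be omitted, and the product of the first two is full. ∎

*Remarks.* (a) Proposition 3.10(c) shows that the factor $n^\beta$ in Theorem 3.7 has the right order. By Proposition 3.10(b), adaption alone attains it up to a power of $\log n$.

(b) Two questions are left open. We do not know whether the logarithm in the adaptive rate of Theorem 3.9 is necessary. For measures that are not full, Theorem 3.11 gives the exact range of the adaptive order, but we have no formula for it in terms of $\mu$ and $A$.
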